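\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\bX}{\mathbf X}
\newcommand{\hel}{\mathrm h}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\ic}{\mathrm{IC}}
\newcommand{\bad}{\mathrm{Bad}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\title{The Sample Complexity of Multi-Party Hypothesis Testing\\ with Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

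\begin{abstract}
Each of $n$ i.i.d.\ records is split among $m$ parties, who write $k$ bits on a shared board in order to decide whether the records come from $P$ or from $Q$. The parts of a record may be dependent, and a protocol may be interactive and may code across records. We characterize the tradeoff between $n$ and $k$ by a formula that involves a single record. If $P$ and $Q$ are within a factor $B$ of a product distribution, the formula holds for all type-I and type-II errors $\alpha,\beta\le1/8$, up to an explicit overhead for taking turns and constants that depend only on $B$. The constants do not depend on the number of parties or on the alphabets. In particular, we determine the multiterminal Stein exponent up to a constant factor at every rate. If $Q$ is a product distribution and $P$ is arbitrary, a formula of the same kind holds at constant error, up to a factor $O(m^4\log^2n)$. The main technical result is a level-one inequality for multi-party protocols. We prove it by making each speaker reveal just enough extra information to decorrelate its own samples. A three-party example shows that dependence on $B$ is necessary for general pairs.
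\end{abstract}

\section{Introduction}

How many samples are needed to tell two known distributions apart? Pensia, Jog, and Loh~\cite{PJL24} answered this up to universal constants, for all pairs of small error probabilities, in terms of divergences computed from one sample. They also treated a distributed version in which every observer compresses a sample of its own. In that version the observers are independent under both hypotheses, which is why a one-sample formula carries over.

Observers are often dependent. Sensors watch the same scene, and institutions hold different attributes of the same individuals. The difference between the hypotheses may then lie entirely in the dependence, where no single observer can see it. This is the classical hard case of decentralized detection~\cite{TA85,Tsi93} and of multiterminal inference~\cite{AC86,HA98}. We study it in the following model.

\begin{definition}[Multi-party simple binary hypothesis testing]\label{def:problem}
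A \emph{record} is a tuple $W=(X^1,\dots,X^m)$ from a product of $m\ge2$ finite sets. Given records $W_1,\dots,W_n$, party $j$ sees the column $\bX^j=(X^j_1,\dots,X^j_n)$.

A \emph{protocol} with speaking order $\sigma=(j_1,\dots,j_r)$ starts with a public coin $Z_0$. At turn $t$, party $j_t$ writes a message $Z_t$ whose distribution depends only on $Z_{<t}$ and on its own data. We call $Z=(Z_0,\dots,Z_r)$ the \emph{board}. In a \emph{$k$-bit protocol}, the messages are prefix-free binary strings, possibly empty, of total length at most $k$. A \emph{test} is such a protocol together with a decision that is a function of the board.

The \emph{sample complexity} $n^*_\sigma(k,\alpha,\beta)$ is the least $n$ for which some $k$-bit test with order $\sigma$ errs with probability at most $\alpha$ under $P^{\otimes n}$ and at most $\beta$ under $Q^{\otimes n}$.
\end{definition}

Since messages may be empty, protocols in which the board selects the next speaker are included.

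There is an obvious way to build tests. Run a protocol separately on each record, compress the messages, and add up the evidence held by the parties. Coding across records can do much better. Suppose that three parties hold signs, any two of which are independent and uniform. Suppose also that the product of the signs is $-1$ with probability $\epsilon$ under $P$ and $2\epsilon$ under $Q$. Working record by record costs $\Omega(1/\epsilon)$ bits. If instead each party announces the product of its signs over a block of $1/\epsilon$ records, then a constant number of bits suffices. This example has nearly deterministic dependence, and one may hope that such dependence is the only obstacle.

\begin{question}\label{q:formula}
When is $n^*_\sigma(k,\alpha,\beta)$ given by a formula that involves only one record?
\end{question}

A second question comes from the self-reduction of~\cite{PJL24}, which shows that a centralized tester loses only a constant factor by repeating an unreliable test and taking a majority vote.

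\begin{question}\label{q:boost}
Is repetition also the best way for communicating parties to reach a small error, in samples and in bits at once?
\end{question}

We show that both the formula and the optimality of repetition hold whenever the dependence is bounded, for any number of parties.

\section{Our results}\label{sec:results}

A \emph{one-record protocol} is a protocol for $n=1$ whose messages range over arbitrary finite sets. We write $U$ both for the protocol and for its board. Its \emph{information cost} $\ic_P(U)$ is the mutual information $I(U;W)$ when $W\sim P$. We write $\hel^2$ for the Hellinger divergence, and $\sigma^+$ for the order $\sigma$ followed by $(1,\dots,m)$.

\subsection{Sample complexity under bounded dependence}

\begin{definition}[Bounded pair]
For $B\ge2$, the pair $(P,Q)$ is \emph{$B$-bounded} if there is a product distribution $\nu=\nu_1\otimes\dots\otimes\nu_m$ such that $\nu/B\le P\le B\nu$ and $\nu/B\le Q\le B\nu$.
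\end{definition}

The value of a one-record protocol is the evidence on the board, plus the evidence that each party holds after reading the board:
\[
\Delta(U):=\hel^2(P_U,Q_U)+\sum_{j=1}^m\E_{u\sim P_U}\,\hel^2\big(P_{X^j|u},Q_{X^j|u}\big).
\]
Our formula is
\[
N_\sigma(\kappa):=\inf\Big\{\frac1{\Delta(U)}\ :\ U\text{ has order }\sigma,\ \ \ic_P(U)\le\kappa\,\Delta(U)\Big\}\in(0,\infty].
\]

\begin{theorem}[Multi-party hypothesis testing]\label{thm:main}
For every $B\ge2$ there is a constant $C=C(B)$ such that the following holds. Let $(P,Q)$ be $B$-bounded, let $\sigma$ be an order of length $r$, and let $k\ge0$ and $\alpha,\beta\in(0,1/8]$. Put $L=\log(1/\min(\alpha,\beta))$ and $L_0=\log(1/\max(\alpha,\beta))$. Then:
\begin{enumerate}
\item (Lower bound) $\displaystyle n^*_\sigma(k,\alpha,\beta)\ \ge\ \frac LC\,N_\sigma\Big(\frac{Ck}L\Big)$.
\item (Upper bound) $\displaystyle n^*_{\sigma^+}\big(Ck+C(r+m)L_0,\ \alpha,\beta\big)\ \le\ C\,L\,N_\sigma\Big(\frac kL\Big)$.
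\end{enumerate}
\end{theorem}

The constant does not depend on $m$, on $r$, on the alphabets, or on how close $P$ is to $Q$. If one of the two errors is a constant, the overhead in the upper bound is a constant number of bits per turn. In general, it is absorbed once $k\ge(r+m)L_0$. Without a limit on communication, the formula reduces to $L/\hel^2(P,Q)$, the value found in~\cite{PJL24} for bounded likelihood ratios.

\subsection{Error exponents and self-reduction}

Let $\beta_n(R)$ be the least type-II error among tests on $n$ records that use at most $nR$ bits, have any speaking order, and have type-I error at most $1/8$.

\begin{corollary}[Multiterminal Stein exponent]\label{cor:stein}
Let $(P,Q)$ be $B$-bounded and let $R>0$. The upper and lower limits of $\frac1n\log(1/\beta_n(R))$ are both within a factor $C(B)$ of
$\sup\{\Delta(U):\ic_P(U)\le R\}$.
\end{corollary}

The next corollary answers Question~\ref{q:boost}.

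\begin{corollary}[Error amplification]\label{cor:boost}
In the setting of Theorem~\ref{thm:main}, suppose that a $k$-bit test on $n$ records with order $\sigma$ has errors $\alpha$ and $\beta$. Then some test has both errors at most $1/8$ and uses at most $C(B)\,n/L$ records and $C(B)(k/L+r+m)$ bits.
\end{corollary}

\subsection{Testing against independence}

If one hypothesis is a product distribution, the other may be arbitrary. Define
\[
\Delta'(U):=\max_j\hel^2\big(P_{U,X^j},Q_{U,X^j}\big),\qquad
N'_\sigma(\kappa):=\inf\Big\{\frac1{\Delta'(U)}:\ic_Q(U)\le\kappa\,\Delta'(U)\Big\},
\]
where $U$ again has order $\sigma$.

\begin{theorem}[Arbitrary dependence against independence]\label{thm:indep}
Let $Q$ be a product distribution with full support, and let $P$ be arbitrary. The following hold with a universal constant $C$.
\begin{enumerate}
\item If a $k$-bit test on $n$ records with order $\sigma$ has both errors at most $1/8$, then $n\ge N'_\sigma(\Gamma k)/\Gamma$, where $\Gamma=Cm^4(1+\log n)^2$.
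\item $n^*_{\sigma^+}\big(C(k+r+1),1/8,1/8\big)\le C\,N'_\sigma(k)$.
\end{enumerate}
\end{theorem}

\subsection{Explicit formulas}

The formula is an optimization problem, and in some families it has a closed form.

\begin{proposition}\label{prop:examples}
Let $\nu$ be uniform on $\{\pm1\}^m$, and let $L$ and $L_0$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item (Parity) Let $P$ and $Q$ be $(1\pm\epsilon\prod_jx^j)\nu$, where $0<\epsilon\le1/2$. Every test needs $\Omega(mL/\epsilon^2)$ bits, however many records it has. Thus writing $O(L/\epsilon^2)$ whole records on the board is optimal.
\item (Pairwise interactions) Let $(P,Q)$ be $B$-bounded with respect to $\nu$, and suppose that $P-Q=\big(\sum_{j<l}A_{jl}x^jx^l\big)\nu$, where $A$ is symmetric with zero diagonal. Put $w_l=\sum_jA_{jl}^2$ and
\[
\omega(\iota)=\max\Big\{\sum_l\theta_lw_l:\ \theta\in[0,1]^m,\ \sum_l\theta_l\le\iota\Big\}.
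\]
Then $n\,\omega(k/n)\ge L/C(B)$ is necessary for a $k$-bit test on $n$ records to exist. If $k\ge C(B)mL_0$, then $n\,\omega(k/n)\ge C(B)L$ is sufficient.
\end{enumerate}
\end{proposition}

\subsection{Strong dependence}

The example in the introduction shows that some bound on the dependence is needed for general pairs.

\begin{proposition}\label{prop:counter}
Let $\nu$ be uniform on $\{\pm1\}^3$, let $\chi=x^1x^2x^3$, and let $0<\epsilon\le1/8$. The pair $P=(1+(1-2\epsilon)\chi)\nu$, $Q=(1+(1-4\epsilon)\chi)\nu$ is $\frac1{2\epsilon}$-bounded and can be tested with errors $1/8$ using $O(1)$ bits. However, $\Delta(U)=O(\epsilon)\cdot\ic_P(U)$ for every one-record protocol $U$. Hence $C(B)=\Omega(B)$ in Theorem~\ref{thm:main}.
\end{proposition}

\section{Related work}

For independent observers, the sample complexity under communication constraints was studied in~\cite{PJL24} and sharpened by Kazemi, Pensia, and Jog~\cite{KPJ25}, who also allow sequential interaction.

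Most work on dependent observers concerns two parties and error exponents. Ahlswede and Csisz\'ar~\cite{AC86} solved one-way testing against independence. General schemes appear in~\cite{Han87,SHA94}, and interactive ones in~\cite{KPD16}. Our upper bound is a finite-sample relative of Han's scheme~\cite{Han87}. Converses were given by Rahman and Wagner~\cite{RW12} and by Wen and Gohari~\cite{WG24}. Wu and Watanabe~\cite{WW26} recently proved a single-letter converse for testing against dependence, and extended it to recover a recent one-way bound for general pairs. Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS19} obtained tight interactive bounds for estimating binary and Gaussian correlations. The converses that we know for more terminals require zero rate or a special structure, such as conditional independence (see~\cite{HA98,RW12}).

The main novelty here is the case $m\ge3$. Two-party arguments isolate record $i$ by conditioning on one party's past and the other party's future (see, e.g.,~\cite{BR11}). Three parties cannot be given pairwise opposite orders, so we need a different method. For $m=2$ and constant error, the parity bound in Proposition~\ref{prop:examples} is a form of the Gap-Hamming lower bound~\cite{CR12,HLPS19}. Woodruff and Zhang~\cite{WZ12} proved $\Omega(m/\epsilon^2)$ bounds for related multi-party problems at constant error.

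Several ideas in the proof have precedents. Making a protocol reveal extra information to restore a structural property is familiar from lifting theorems~\cite{GPW17}. Girish, Sinha, Tal, and Wu~\cite{GSTW23} used it to prove a level-one bound for two-party XOR functions. The property we restore is a form of entropic independence~\cite{AJKPV22}, and decompositions that reduce correlations at a small entropy cost were studied by Eldan~\cite{Eld20}. Approximating a conditioned protocol by a real one is the strategy behind the two-party direct product theorems of~\cite{BRWY13}. Finally, revealing a common part of the data to make the remainder independent appears in~\cite{RW12,HLPS19}.

\section{Preliminaries}

\paragraph{Notation:} Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants, while $\lesssim_B$ and $\asymp_B$ hide constants that depend only on $B$. We write $H$ for Shannon entropy and $\nu\circ U$ for the joint law of $(U,W)$ when $W\sim\nu$. After deleting unused symbols, $\nu$ has full support. A $k$-bit test is a mixture of finitely many deterministic tests, so in lower bounds we take its public coin to be finitely supported.

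\subsection{Probability divergences}

We use $\hel^2(F,G)=\frac12\sum(\sqrt F-\sqrt G)^2=1-\sum\sqrt{FG}$, which is at most $\frac12\kl(F,G)$. For any function $g$,
\begin{equation}\label{eq:sqrt}
\E_Fg-\E_Gg=\sum g\,(\sqrt F-\sqrt G)^2+2\sum g\sqrt G\,(\sqrt F-\sqrt G).
\end{equation}
Since $F\le2G+2(\sqrt F-\sqrt G)^2$, we also have
\begin{equation}\label{eq:transfer}
\E_Fg\le2\E_Gg+4T\hel^2(F,G)\qquad\text{whenever }0\le g\le T.
\end{equation}
For laws of a pair $(u,x)$, the triangle inequality for $\hel$ and data processing give
\begin{equation}\label{eq:cond}
\E_{u\sim G}\,\hel^2(F_{x|u},G_{x|u})=\hel^2(G_uF_{x|u},\,G)\le4\hel^2(F,G).
\end{equation}

\subsection{Protocols}

Call a joint law of a board and the parties' data \emph{split} if the data of the $m$ parties are independent given the board. The probability of a board factorizes over the parties, so a protocol run on independent data has a split law. Reweighting by a function of the board preserves this property.

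\begin{fact}[Rejection sampling~\cite{HJMR10}]\label{fact:sim}
Let $F$ and $G$ be distributions on a finite set with $\kl(F,G)<\infty$. Given a public sequence of i.i.d.\ samples from $G$, a party who knows $F$ can select an entry whose law is exactly $F$. The index of that entry has a prefix-free encoding of expected length $O(\kl(F,G)+1)$.
\end{fact}

Suppose that $U$ is to be run on $n$ records. At each turn, apply Fact~\ref{fact:sim} to the $n$ messages together, taking $G$ to be their law under $\nu$ given the earlier messages. This simulates the $n$ runs exactly, on all inputs. By the chain rule, the expected total length is $O(n\,\ic_\nu(U)+r)$ under $\nu^{\otimes n}$. If $P\le B\nu$, it is $O(nB\,\ic_\nu(U)+r)$ under $P^{\otimes n}$, because each divergence is a sum of nonnegative terms, one for each record.

We also use majority votes. If an error probability is at most $\tau\le1/8$, then the majority of an odd number $T$ of independent copies errs with probability at most $(4\tau)^{T/2}\le\tau^{T/6}$. Running the copies in parallel preserves the speaking order.

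\subsection{A quadratic form of the formula}

Let $G$ be a split law of $(U,W)$ and let $s$ be a function of $W$. Put $s_U=\E_G[s|U]$ and $s_{U,j}=\E_G[s|U,X^j]$, and define
\[
V_s(G):=\E_G\,s_U^2+\sum_j\E_G(s_{U,j}-s_U)^2.
\]
This is the squared norm of the projection of $s$ onto the functions of the form $\sum_jg_j(U,X^j)$. We abbreviate $V_s(U)=V_s(\nu\circ U)$. For a fixed order $\sigma$, set
\[
V_s^*(\iota):=\sup\{V_s(U):\ic_\nu(U)\le\iota\}.
\]
For $c\ge1$, the parties can run $U$ with probability $1/c$ and otherwise stay silent. Hence
\begin{equation}\label{eq:timeshare}
V_s^*(c\,\iota)\le c\,V_s^*(\iota).
\end{equation}

\begin{lemma}\label{lem:equiv}
If $(P,Q)$ is $B$-bounded and $s=(P-Q)/\nu$, then $\Delta(U)\asymp_BV_s(U)$ and $\ic_P(U)\asymp_B\ic_\nu(U)$.
\end{lemma}

\begin{proof}
The second claim follows from the identity $\ic_P(U)=\min_G\sum_wP(w)\kl(P_{U|w},G)$.

For the first, let $p=P/\nu$ and $q=Q/\nu$, and take conditional expectations under $\nu\circ U$. All the densities involved lie in $[B^{-2},B^2]$, so
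\[
\Delta(U)\asymp_B\E s_U^2+\sum_j\E\Big(\frac{p_{U,j}}{p_U}-\frac{q_{U,j}}{q_U}\Big)^2.
\]
Moreover,
\[
\frac{p_{U,j}}{p_U}-\frac{q_{U,j}}{q_U}=\frac{s_{U,j}-s_U}{p_U}-\frac{s_U(q_{U,j}-q_U)}{p_Uq_U}.
\]
Conditional independence and Bessel's inequality give $\sum_j\E[(q_{U,j}-q_U)^2\,|\,U]\le B^2$. Thus the second moments of the last terms sum to at most $B^6\,\E s_U^2$, and the claim follows.
\end{proof}

\section{Proof sketch of Theorem~\ref{thm:main}}

Move the distribution of the records along the segment from $P$ to $Q$, and follow the probability $e^{-\ell}$ that the test outputs $P$. At each point of the segment, a fraction $1/B$ of the records can be regarded as drawn from $\nu$, and the others can be made public. The derivative of $\ell$ is then $B$ times the mean of $\sum_is(W_i)$, conditioned on the output. Chang's level-one inequality~\cite{Cha02} bounds such a mean by roughly $\sqrt{\ell\,n\operatorname{Var}(s)}$. We show that for the output of a $k$-bit protocol, the variance can be replaced by $V_s^*(k/n)$. There are three steps.

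\begin{enumerate}
\item A protocol conditioned on its output is no longer a protocol, because a message can carry information about parties other than its sender. The total amount of this information is at most $\ell$. We would like each record to carry $O(\ell/n)$ of it, but correlations within a column can prevent this. We therefore let each speaker append a message that removes the harmful correlations from its own column. This at most doubles the information bound.
\item The resulting law of the board and one record is within $O(\ell/n)$, in Hellinger divergence, of a real one-record protocol of cost $O((k+\ell)/n)$.
\item Both laws are split. To first order, they therefore differ by a sum of terms that each involve one party. Such a difference sees only the part of $s$ that $V_s$ measures.
\end{enumerate}
Integrating along the segment gives $L\lesssim_Bn\,V_s^*(k/n)$. For the upper bound, the parties use the projection of $s$ as their test statistic.

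\section{Reduction: From many records to one}

The following proposition underlies both lower bounds.

\begin{proposition}[Reduction to one record]\label{prop:reduce}
Let $\bG$ be the joint law of the board and the records when a $k$-bit protocol with order $\sigma$ is run on $\nu^{\otimes n}$. Let $\bF$ be a probability law obtained by reweighting $\bG$ by a function of the board. Suppose that $\kl(\bF,\bG)\le\Lambda$, where $\Lambda>0$. Then there are a one-record protocol $U$ with order $\sigma$ and a split law $F$ of a pair $(u,w)$ such that:
\begin{enumerate}[label=(\roman*)]
\item the law of $w$ under $F$ is the average of the laws of $W_1,\dots,W_n$ under $\bF$;
\item $\kl(F,F_u\otimes\nu)\le2(k+\Lambda)/n$;
\item $\hel^2(F,\nu\circ U)\lesssim\Lambda/n$ and $\ic_\nu(U)\lesssim(k+\Lambda)/n$.
\end{enumerate}
\end{proposition}

\subsection{Defect and cost}

Let $F$ be a split law of a board $(Z_0,\dots,Z_r)$ and data $X^1,\dots,X^m$. Let $\mu=\bigotimes_j\mu_j$ be a reference law for the data. It will be $\nu$ when the data are one record, and $\nu^{\otimes n}$ when they are whole columns. Write $a_{j,t}$ for the law of $X^j$ given $Z_{\le t}$ under $F$. Define
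\[
d_j=\E\,\kl(a_{j,0},\mu_j)+\sum_{t:\,j_t\ne j}I(Z_t;X^j|Z_{<t}),\qquad
c_j=\sum_{t:\,j_t=j}I(Z_t;X^j|Z_{<t}).
\]
We call $d(F)=\sum_jd_j$ the \emph{defect} of $F$, and $c(F)=\sum_jc_j$ its \emph{cost}. By the chain rule,
\begin{equation}\label{eq:total}
d(F)+c(F)=\sum_j\E\,\kl(a_{j,r},\mu_j)=\kl(F,F_Z\otimes\mu).
\end{equation}
When $a_{j,t}(x)>0$, put
\[
\rho_{j,t}(x)=\frac{\mu_j(x)}{a_{j,0}(x)}\prod_{t'\le t:\ j_{t'}\ne j}\frac{a_{j,t'-1}(x)}{a_{j,t'}(x)}.
\]
Then $d_j=-\E\log\rho_{j,r}(X^j)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\mu_j(x)\prod_{t'\le t:\ j_{t'}=j}\frac{F(z_{t'}|z_{<t'},X^j=x)}{F(z_{t'}|z_{<t'})}=a_{j,t}(x)\,\rho_{j,t}(x).
\end{equation}
Multiply over $j$ and use that $F$ is split. On the support of $F$, we obtain
\begin{equation}\label{eq:naive}
F^\circ(z,x):=\mu(x)F(z_0)\prod_{t=1}^rF(z_t|z_{<t},x^{j_t})=F(z,x)\prod_j\rho_{j,r}(x^j).
\end{equation}
Thus $d(F)=\E_F\log(F/F^\circ)$. If $G$ is the law of any protocol with order $\sigma$ run on $\mu$, then $\E_F\log(F^\circ/G)$ is a sum of conditional KL divergences, and so is nonnegative. Hence
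\begin{equation}\label{eq:defect}
d(F)\le\kl(F,G).
\end{equation}

\subsection{Spreading the defect over the records}

\begin{lemma}\label{lem:spread}
In the setting of Proposition~\ref{prop:reduce}, there is a split law $F$ of a board and one record that satisfies (i) and has $d(F)\le2\Lambda/n$ and $d(F)+c(F)\le2(k+\Lambda)/n$.
\end{lemma}

\begin{proof}
For a law $\gamma$ of a column $\bX=(X_1,\dots,X_n)$, let $f(\gamma)=\sum_iH(X_i)-2H(\bX)$. If $Y$ is any finitely supported random variable and $\gamma_Y$ is the law of $\bX$ given $Y$, then
\begin{equation}\label{eq:f}
f(\gamma)-\E f(\gamma_Y)=\sum_iI(Y;X_i)-2I(Y;\bX).
\end{equation}
The function $f$ is continuous on a simplex. By Carath\'eodory's theorem, some channel from $\bX$ to a finitely supported $Y$ therefore minimizes $\E f(\gamma_Y)$. This channel has two properties.
\begin{enumerate}[label=(\alph*)]
\item It satisfies $\sum_iI(Y;X_i)\ge2I(Y;\bX)$, by comparison with a constant $Y$.
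\item Conditionally on any value of $Y$, every further finitely supported variable $Y'$ satisfies $\sum_iI(Y';X_i)\le2I(Y';\bX)$. Otherwise, by \eqref{eq:f}, refining that value of $Y$ would lower the minimum.
\end{enumerate}

\emph{Extending the protocol.}
Call the original messages $M_1,\dots,M_r$. For $t=1,\dots,r$ in turn, we define an extended message $Z_t=(M_t,Y_t)$. Let $\gamma$ be the law of $\bX^{j_t}$ given $(Z_{<t},M_t)$ \emph{under $\bF$}. Party $j_t$ obtains $Y_t$ by passing its column through a minimizing channel for $\gamma$, using fresh private randomness. Later original messages ignore $Y_t$.

We extend both $\bF$ and $\bG$ by these same channels. The extended $\bG$ is still the law of a protocol with order $\sigma$, and the extended $\bF$ is its reweighting by the same function as before. So $\bF$ is split, and $d(\bF)\le\Lambda$ by \eqref{eq:defect}. All information quantities below are computed under $\bF$. Let $F_i$ be the law of $(Z,W_i)$, which is also split.

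\emph{The defect.}
Fix $j$, and group the turns of the other parties into maximal runs of consecutive turns. Consider a run that follows a turn $t$ of party $j$, and let $Y'$ be the messages in the run. Property (b) gives
\[
\sum_iI(Y';X^j_i|Z_{\le t})\le2I(Y';\bX^j|Z_{\le t}).
\]
The remaining terms of $d_j$ come from $Z_0$ and the turns before party $j$ first speaks, say up to time $t_0$. For the whole column they add up to $\E\,\kl(\bF_{\bX^j|Z_{\le t_0}},\nu_j^{\otimes n})$. This is at least the sum of the corresponding quantities for the $n$ entries, because divergence from a product law is superadditive. Summing over all runs and all parties gives $\sum_id(F_i)\le2d(\bF)\le2\Lambda$.

\emph{The cost.}
Let $K=\sum_i(d(F_i)+c(F_i))$ and $g=\sum_tI(Y_t;\bX^{j_t}|Z_{<t},M_t)$. We have
\[
\sum_tI(M_t;\bX^{j_t}|Z_{<t})\le H(M_1,\dots,M_r|Z_0)\le k.
\]
So \eqref{eq:total} and superadditivity give
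\[
K\le d(\bF)+c(\bF)\le\Lambda+k+g.
\]
On the other hand, property (a) gives $K\ge\sum_t\sum_iI(Y_t;X_i^{j_t}|Z_{<t},M_t)\ge2g$. Hence $g\le k+\Lambda$ and $K\le2(k+\Lambda)$.

Finally, draw $i$ uniformly, append it to the public coin, and let $F$ be the law of the resulting board and $W_i$. The defect and cost of $F$ are the averages of those of the $F_i$.
\end{proof}

\subsection{From a small defect to a protocol}

By \eqref{eq:naive}, a split law with small defect is close to the protocol that uses the kernels $F(z_t|z_{<t},x^{j_t})$. That protocol might be very expensive on data that are rare under $F$. We let a party with such data send uninformative messages instead.

\begin{lemma}\label{lem:repair}
Let $F$ be a split law of a board and one record. Suppose that $d(F)\le\delta$ and $c(F)\le\iota$, where $\delta,\iota>0$. Then there is a one-record protocol $U$ with order $\sigma$ such that $\hel^2(F,\nu\circ U)\le24\delta$ and $\ic_\nu(U)\le784\,\iota$.
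\end{lemma}

\begin{proof}
Put $T=\iota/\delta$, and let $\bar c_t=I_F(Z_t;X^{j_t}|Z_{<t}=z_{<t})$, viewed as a function of $z_{<t}$. Let $\bad_{j,t}$ be the set of symbols $x$ such that $a_{j,t}(x)=0$, or $\rho_{j,t'}(x)\notin[1/2,2]$ for some $t'\le t$. This set is determined by $z_{\le t}$ and grows with $t$. Call turn $t$ \emph{live} if
\[
\bar c_1+\dots+\bar c_t\le T\qquad\text{and}\qquad a_{j,t'}(\bad_{j,t'})\le\tfrac12\ \text{ for all $j$ and all $t'<t$}.
\]
Liveness is determined by $z_{<t}$, and every turn before a live turn is live.

The protocol $U$ draws $Z_0$ from $F$. At turn $t$, let the speaker $j=j_t$ hold $x$. If the turn is live and $x\notin\bad_{j,t-1}$, the speaker samples from $F(z_t|z_{<t},X^j=x)$. Otherwise it samples from $F(z_t|z_{<t})$. Every board produced in this way has positive probability under $F$, so $U$ is well defined.

\emph{Closeness.}
Under $F$, the process $\rho_t=\rho_{j,t}(X^j)$ is a positive supermartingale for the filtration generated by $(X^j,Z_{\le t})$. Indeed, its nontrivial multiplicative increments equal $F(z_t|z_{<t})/F(z_t|z_{<t},x^j)$. Also $\E\rho_0\le1$. Let $\tau$ be its first exit time from $[1/2,2]$, capped at $r$. Since $-\log\rho_t$ is a submartingale,
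\[
\E[\rho_\tau-1-\log\rho_\tau]\le-\E\log\rho_\tau\le-\E\log\rho_r=d_j.
\]
The function $y-1-\log y$ is nonnegative, and it exceeds $1/6$ outside $[1/2,2]$. Hence $F(X^j\in\bad_{j,r})\le6d_j$. By stopping at the first $t$ with $a_{j,t}(\bad_{j,t})>1/2$, we see that such a $t$ exists with probability at most $12d_j$. By Markov's inequality, $F(\sum_t\bar c_t>T)\le\delta$.

Let $\mathcal E$ be the event that all turns are live and $X^j\notin\bad_{j,r}$ for all $j$. We have shown that $F(\mathcal E^c)\le19\delta$. On $\mathcal E$, the law $\nu\circ U$ agrees with $F^\circ$. The ratio $R=F^\circ/F$ satisfies $\E_FR\le1$ and $\E_F\log R\ge-\delta$. Therefore $\E_F\sqrt R\ge1-\delta/2$ and $\E_F(\sqrt R-1)^2\le\delta$. By Cauchy--Schwarz,
\[
1-\hel^2(F,\nu\circ U)\ge\E_F[\sqrt R\,\one_{\mathcal E}]\ge1-\frac\delta2-F(\mathcal E^c)-\sqrt{\delta F(\mathcal E^c)}\ge1-24\delta.
\]

\emph{Information cost.}
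A turn that is not live reveals nothing. Consider a live turn $t$ with speaker $j$. Under $\nu\circ U$, the law of $X^j$ given $z_{<t}$ is proportional to a weight function which, by \eqref{eq:bayes}, equals $a_{j,t-1}\rho_{j,t-1}$ outside $\bad_{j,t-1}$. The total weight is at least $\frac12\cdot\frac12$. So this conditional law is at most $8a_{j,t-1}$ outside $\bad_{j,t-1}$.

We bound the information revealed at this turn by the average divergence of the speaker's kernel from $F(z_t|z_{<t})$. Bad symbols contribute zero, and the others contribute at most $8\bar c_t$ in total. By \eqref{eq:transfer},
\[
\ic_\nu(U)\le8\,\E_{\nu\circ U}\min\Big(T,\sum_t\bar c_t\Big)\le8(2\iota+96\,T\delta)=784\,\iota.\qedhere
\]
\end{proof}

Proposition~\ref{prop:reduce} follows from Lemma~\ref{lem:spread}, identity \eqref{eq:total}, and Lemma~\ref{lem:repair}.

\section{Bounded dependence}

\subsection{A level-one inequality for protocols}

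\begin{lemma}[Comparing split laws]\label{lem:static}
Let $F$ and $G$ be split laws of $(u,w)$, and put $h=\hel(F,G)$. If $s$ is a function of $w$ with $|s|\le b$, then
\[
|\E_Fs-\E_Gs|\le h\sqrt{8V_s(G)}+6b\,h^2.
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:sqrt} with $g=s$. The first sum there is at most $2bh^2$ in absolute value. In the second sum, only those $u$ with $G(u)>0$ contribute.

For such a $u$, let $g_j$ be the unit vector $\sqrt{G(x^j|u)}$. Let $\Pi_u$ be the Euclidean projection onto the span of the tensors obtained from $g_1\otimes\dots\otimes g_m$ by changing one factor arbitrarily. Then $\Pi_u$ fixes $\sqrt{G(u,\cdot)}$, and
\[
\sum_u\big\|\Pi_u\big(s\sqrt{G(u,\cdot)}\big)\big\|^2=V_s(G).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:proj}
\Big|\sum s\sqrt G(\sqrt F-\sqrt G)\Big|\le h\sqrt{2V_s(G)}+b\sum_u\sqrt{G(u)}\,\big\|(\mathrm{Id}-\Pi_u)\sqrt{F(u,\cdot)}\big\|.
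\end{equation}

If $F(u)>0$, write $\sqrt{F(x^j|u)}=\lambda_jg_j+g_j^\perp$, where $g_j^\perp$ is orthogonal to $g_j$ and has squared norm $1-\lambda_j^2$. Expand the tensor product over $j$. The terms are orthogonal, and $\mathrm{Id}-\Pi_u$ keeps exactly those with at least two factors $g_j^\perp$. Their total squared norm is the probability that at least two of $m$ independent events occur, where event $j$ has probability $1-\lambda_j^2$. Conditioning on the first event that occurs shows that this probability is at most $(1-\prod_j\lambda_j^2)^2$.

So the last sum in \eqref{eq:proj} is at most
\[
2\sum_u\sqrt{F(u)G(u)}\Big(1-\prod_j\lambda_j\Big)\le2h^2.
\]
Here we used that $\sum_u\sqrt{F(u)G(u)}\prod_j\lambda_j=1-h^2$. Combining the bounds proves the lemma.
\end{proof}

\begin{theorem}[Level-one inequality for protocols]\label{thm:level}
Let $\bF$ and $\bG$ be as in Proposition~\ref{prop:reduce}, and put $\Lambda=\kl(\bF,\bG)$. If $\E_\nu s=0$ and $|s|\le b$, then
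\[
\Big|\sum_{i=1}^n\E_{\bF}\,s(W_i)\Big|\ \lesssim\ \sqrt{\Lambda\,n\,V_s^*(k/n)}+b\,\Lambda.
\]
\end{theorem}

\begin{proof}
The case $\Lambda=0$ is trivial. Otherwise, take $F$ and $U$ from Proposition~\ref{prop:reduce}. The left-hand side equals $n|\E_Fs|$.

If $\Lambda\le k$, apply Lemma~\ref{lem:static} with $G=\nu\circ U$. By (iii) and \eqref{eq:timeshare}, we have $h^2\lesssim\Lambda/n$ and $V_s(G)\lesssim V_s^*(k/n)$.

If $\Lambda>k$, apply it with $G=F_u\otimes\nu$. By (ii), we have $h^2\le2\Lambda/n$. This $G$ is the law of a silent protocol with public coin $u$, so $V_s(G)\le V_s^*(k/n)$.

In both cases $\E_Gs=0$, and the inequality follows.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Let $s=(P-Q)/\nu$, so that $\E_\nu s=0$ and $|s|\le B$. We show that every $k$-bit test on $n$ records with order $\sigma$ and errors $\alpha,\beta$ satisfies
\begin{equation}\label{eq:converse}
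n\,V_s^*(k/n)\gtrsim_BL.
\end{equation}
By Lemma~\ref{lem:equiv}, this provides a protocol $U$ with $n\Delta(U)\gtrsim_BL$ and $n\,\ic_P(U)\lesssim_Bk$, which proves the lower bound. Since \eqref{eq:converse} is symmetric in $P$ and $Q$, we may assume that $\beta\le\alpha$. Write $V^*=V_s^*(k/n)$.

Let $P_\theta=(1-\theta)P+\theta Q$. Let $\mathcal A$ be the event that the test outputs $P$, and let $A(\theta)=e^{-\ell(\theta)}$ be its probability under $P_\theta^{\otimes n}$. This probability is positive, because $P_\theta$ has full support.

Fix $\theta$, and give the parties records $W_1,\dots,W_n$ drawn from $\nu$. Independently for each $i$, the public coin keeps $W_i$ with probability $1/B$. Otherwise it replaces $W_i$ by a public sample from $(P_\theta-\nu/B)/(1-1/B)$. The parties then run the test. This is a $k$-bit protocol on $\nu^{\otimes n}$ with order $\sigma$, in which the test sees records from $P_\theta$. A discarded $W_i$ is independent of the output, and $\E_\nu s=0$. Hence
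\[
-A'(\theta)=\sum_i\sum_w(P-Q)(w)\Pr(\mathcal A\mid\text{the test's $i$th record is }w)=B\sum_i\E[\one_{\mathcal A}\,s(W_i)].
\]
Let $\bF$ be the law conditioned on $\mathcal A$. Its divergence from the unconditioned law is $\ell(\theta)$. Theorem~\ref{thm:level} gives
\[
\ell'(\theta)=B\sum_i\E_{\bF}\,s(W_i)\le K\big(\ell(\theta)+nV^*\big),\qquad\text{where }K=O(B^2).
\]
Since $\ell(0)\le1$ and $\ell(1)\ge L$, Gr\"onwall's inequality yields $L\le e^K(1+nV^*)$.

To remove the additive term, apply this bound to the majority of $T$ copies of the test, for an odd $T\ge12e^K$. Repetition leaves $k/n$ unchanged, so we get $TL/6\le e^K(1+TnV^*)$. As $L>1$, it follows that $nV^*\ge L/(12e^K)$. This proves \eqref{eq:converse}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:test}
Let $(P,Q)$ be $B$-bounded, and let $s=(P-Q)/\nu$. Let $U$ be a one-record protocol with order $\sigma$, and put $V=V_s(U)$. If $nV\ge128B$, there is a test on $n$ records with order $\sigma^+$ whose type-I error is at most $1/8$ and whose type-II error is at most $e^{-nV/(48B)}$. It uses $O_B(n\,\ic_\nu(U)+r+m)$ bits.
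\end{lemma}

\begin{proof}
Let $\psi_0=s_U$ and $\psi_j=s_{U,j}-s_U$, and put $\psi=\sum_{j=0}^m\psi_j$. Then
\[
\E_\nu\psi=0,\qquad\E_\nu\psi^2=\sum_{j=0}^m\E_\nu\psi_j^2=V,\qquad\E_P\psi-\E_Q\psi=\E_\nu[s\psi]=V.
\]

\emph{The test.}
The parties simulate $U$ on all the records, as described after Fact~\ref{fact:sim}. Let $S_j$ be the sum of $\psi_j-\E_P\psi_j$ over the records. The value $S_0$ is public, and party $j$ knows $S_j$. Party $j$ rounds $S_j$ randomly and without bias to an adjacent multiple of $\sqrt{nV/m}$, and writes the multiplier in signed unary notation. Let $S$ be the sum of $S_0$ and the rounded values. The test outputs $P$ if $S\ge-nV/2$.

Since $\sum_j\E_PS_j^2\le nBV$, the last $m$ messages have expected total length $O(m\sqrt B)$ under $P$. We stop the whole protocol once it reaches $16$ times its expected length under $P$, and output $Q$ if this happens.

\emph{Type-I error.}
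Under $P$, the statistic $S$ has mean zero and variance at most $2BnV$. So the error is at most $1/16+8B/(nV)\le1/8$.

\emph{Type-II error.}
Let $0<\theta\le1/(2B)$. Under $\nu$ and given $U$, the variables $\psi_1,\dots,\psi_m$ are independent, centered, and bounded by $2B$. Their total conditional variance $v_U$ is at most $B^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$ twice, we get
\[
\E_\nu e^{\theta\psi}\le\E_\nu e^{\theta s_U+\theta^2v_U}\le1+2\theta^2V.
\]
The function $e^y-1-y$ is nonnegative, and $Q\le B\nu$. Hence $\E_Qe^{\theta\psi}\le1+\theta\E_Q\psi+2B\theta^2V$. By Hoeffding's lemma, rounding multiplies the moment generating function of the sum by at most $e^{\theta^2nV/8}$. Therefore
\[
\Pr_Q(S\ge-nV/2)\le\exp(-\theta nV/2+3B\theta^2nV).
\]
Taking $\theta=1/(12B)$ completes the proof.
\end{proof}

Now let $U$ satisfy $\ic_P(U)\le(k/L)\Delta(U)$ and $1/\Delta(U)\le2N_\sigma(k/L)$, where we may assume that the right-hand side is finite. By Lemma~\ref{lem:equiv}, we have $V\asymp_B\Delta(U)$ and $\ic_\nu(U)\lesssim_BkV/L$. Since $V$ and $\ic_\nu$ are symmetric in $P$ and $Q$, we may again assume that $\beta\le\alpha$.

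Recall that $V\le B^2$. Lemma~\ref{lem:test} gives a test with errors $1/8$ and $8^{-L/L_0}$ that uses $O_B(L/(L_0V))$ records and $O_B(k/L_0+r+m)$ bits. Take the majority of $T$ copies, where $T$ is the least odd integer above $6L_0$. The resulting errors are at most $\alpha$ and $\beta$. This test uses $O_B(L/V)$ records and $O_B(k+(r+m)L_0)$ bits. \qed

\subsection{Proofs of Corollaries~\ref{cor:stein} and~\ref{cor:boost}}

By Lemma~\ref{lem:equiv} and \eqref{eq:timeshare}, the supremum in Corollary~\ref{cor:stein} is comparable to the supremum of $V_s^*(R)$ over all orders. The upper bound on the exponent is then \eqref{eq:converse}. For the lower bound, fix $U$ with $\ic_\nu(U)\le R$, and run it with a small probability that depends only on $B$. For large $n$, the test of Lemma~\ref{lem:test} then uses at most $nR$ bits, and its exponent is $\gtrsim_BV_s(U)$.

For Corollary~\ref{cor:boost}, the lower bound of Theorem~\ref{thm:main} gives $N_\sigma(Ck/L)\le Cn/L$. Now apply the upper bound with both errors equal to $1/8$. \qed

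\section{Testing against independence}

In this section $\nu=Q$, and the density $p=P/Q$ may be arbitrarily large. Lemma~\ref{lem:static} no longer helps, but one side of it survives because $p\ge0$.

\begin{lemma}\label{lem:oneside}
Let $U$ be a one-record protocol and let $F$ be a split law of $(u,w)$. Then
\[
1-\E_Fp\lesssim m^2\big(\hel^2(F,Q\circ U)+\Delta'(U)\big).
\]
\end{lemma}

\begin{proof}
Write $G=Q\circ U$, $G'=P\circ U=pG$, and $h=\hel(F,G)$. When $F(u)=0$, define $F(\cdot|u)=G(\cdot|u)$. On the support of $G$, set
\[
y_0=\frac{F(u)}{G(u)},\qquad y_j=\frac{F(x^j|u)}{G(x^j|u)}\quad(1\le j\le m),
\]
and let $e_j=\min(y_j,2)-1\in[-1,1]$ for $0\le j\le m$. Both laws are split, so
\[
\E_Fp\ge\E_{G'}\prod_{j=0}^my_j\ge\E_{G'}\prod_{j=0}^m(1+e_j).
\]
We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
\prod_{j=0}^m(1+e_j)\ge1+\sum_je_j-4(m+1)\sum_je_j^2.
\end{equation}
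If some $e_j<-1/2$, the right-hand side is negative. Otherwise the claim follows from $\log(1+e_j)\ge e_j-e_j^2$ and $\exp(y)\ge1+y$.

Each $y_j$ is the density, with respect to $G$, of a law $F'$ on $u$ or on $(u,x^j)$. By data processing and \eqref{eq:cond}, this law satisfies $\hel^2(F',G)\le4h^2$. Both $Ge_j^2$ and $(F'-2G)_+$ are at most a constant multiple of $(\sqrt{F'}-\sqrt G)^2$. Therefore
\[
\E_Ge_j^2\lesssim h^2,\qquad|\E_Ge_j|=\sum(F'-2G)_+\lesssim h^2.
\]
The function $e_j$ depends only on the board and on one party's symbol. On those variables, $G'$ and $G$ have Hellinger divergence at most $\Delta'(U)$. So \eqref{eq:transfer}, and \eqref{eq:sqrt} with Cauchy--Schwarz, give
\[
\E_{G'}e_j^2+|\E_{G'}e_j|\lesssim h^2+\Delta'(U).
\]
Taking expectations in \eqref{eq:pointwise} under $G'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $\mathcal A$ be the event that the test outputs $Q$. Let $A_q$ be its probability when $q$ records in uniformly random positions are drawn from $Q$, and the others from $P$. Then $A_n-A_0\ge3/4$. Since $\sum_{q\le n}1/q\le1+\log n$, some $q$ satisfies
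\[
q(A_q-A_{q-1})\ge\eta:=\frac3{4(1+\log n)}.
\]
Give the parties $W_1,\dots,W_q\sim Q$. Let the public coin place these records in random positions and fill the other positions with samples from $P$. Running the test now defines a $k$-bit protocol on $Q^{\otimes q}$, whose law we call $\bG$. Changing the law of one $W_i$ to $P$ shows that
\[
\E_{\bG}[\one_{\mathcal A}\,(p(W_i)-1)]=A_{q-1}-A_q\le-\eta/q.
\]

For $0<\theta<1$, let $\bF=(1+\theta(\one_{\mathcal A}-A_q))\,\bG$. Then $\kl(\bF,\bG)\le\chi^2(\bF,\bG)\le\theta^2$. Apply Proposition~\ref{prop:reduce} with $\Lambda=\theta^2$. A successful test has $k\ge1$, so we obtain $F$ and $U$ with
\[
1-\E_Fp\ge\theta\eta/q,\qquad\hel^2(F,Q\circ U)\lesssim\theta^2/q,\qquad\ic_Q(U)\lesssim k/q.
\]
Lemma~\ref{lem:oneside} gives $\theta\eta\le C_0m^2(\theta^2+q\Delta'(U))$ for a universal constant $C_0\ge1$. With $\theta=\eta/(2C_0m^2)$, this becomes $q\Delta'(U)\ge\theta^2$. Thus $1/\Delta'(U)\le n/\theta^2$ and $\ic_Q(U)/\Delta'(U)\lesssim k/\theta^2$, which proves the first part.

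For the second part, take a nearly optimal $U$ in the definition of $N'_\sigma(k)$, and simulate it on $\lceil3/\Delta'(U)\rceil$ records. The expected length under $Q$ is $O(k+r)$. Stop at $16$ times this length, and output $P$ if this happens. Otherwise, the party attaining the maximum in $\Delta'(U)$ runs the likelihood ratio test on the simulated boards and its own column, and writes the result. The two errors of that test sum to at most $e^{-3}<1/16$, so both overall errors are at most $1/8$.
\end{proof}

\section{Examples}

Here $\nu$ is uniform on $\{\pm1\}^m$. For a one-record protocol, let $\mu_{j,t}=\E_\nu[X^j|Z_{\le t}]$ and $\mu_j=\mu_{j,r}$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\ic_\nu(U)\ge\frac12\sum_j\E_\nu\mu_j^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Parity.} The pair is $2$-bounded, with $s=2\epsilon\prod_jx^j$. We have
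\[
V_s(U)=4\epsilon^2\,\E\Big[\prod_j\mu_j^2+\sum_j(1-\mu_j^2)\prod_{l\ne j}\mu_l^2\Big].
\]
The bracket is the probability that at least $m-1$ of $m$ independent events occur, where event $j$ has probability $\mu_j^2$. By Markov's inequality, it is at most $\sum_j\mu_j^2/(m-1)$. So \eqref{eq:pinsker} gives $nV_s^*(k/n)\le8\epsilon^2k/(m-1)$, and \eqref{eq:converse} proves the claim.

\emph{Pairwise interactions.} Let $v_{j,t}=\sum_lA_{jl}\mu_{l,t}$ and $v_j=v_{j,r}$. For $l\ne l'$, we have $\E\mu_l\mu_{l'}=\E X^lX^{l'}=0$. Hence $\sum_j\E v_j^2=\sum_lw_l\,\E\mu_l^2$. Also $s_{U,j}-s_U=v_j(X^j-\mu_j)$, whose second moment is at most $\E v_j^2$.

Next, write $s_U=\sum_jS_j$, where $S_j=\sum_{t:j_t=j}v_{j,t-1}(\mu_{j,t}-\mu_{j,t-1})$. The $S_j$ consist of disjoint sets of martingale increments, so they are orthogonal. Summation by parts gives
\[
S_j=\E\Big[\sum_{t:\,j_t\ne j}(v_{j,t}-v_{j,t-1})(X^j-\mu_{j,t-1})\ \Big|\ U\Big].
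\]
At these turns, $Z_t$ is independent of $X^j$ given $Z_{<t}$. So the terms inside the expectation are orthogonal, and $\E S_j^2\le\sum_t\E(v_{j,t}-v_{j,t-1})^2=\E v_j^2$. Altogether, $V_s(U)\le2\sum_lw_l\,\E\mu_l^2$. By \eqref{eq:pinsker}, $V_s^*(\iota)\le2\omega(2\iota)\le4\omega(\iota)$ for every order.

Conversely, take the order $(1,\dots,m)$. Let the public coin select party $l$ with probability $\theta_l$, and let the selected parties write their signs. This costs at most $\sum_l\theta_l$. The value $V_s$ is the expected sum of $A_{jl}^2$ over the pairs $j<l$ that contain a selected party, which is at least $\frac12\sum_l\theta_lw_l$. Thus $V_s^*(\iota)\ge\omega(\iota)/2$. The claim now follows from \eqref{eq:converse}, \eqref{eq:timeshare}, and the upper bound of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The test uses the parity trick of K\"orner and Marton~\cite{KM79}. Each party writes the product of its signs over $b=\lceil1/\epsilon\rceil$ records. The product of the three messages has mean $(1-2\epsilon)^b$ under $P$ and $(1-4\epsilon)^b$ under $Q$. These means differ by at least a universal constant, so $O(1)$ repetitions suffice.

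Now let $U$ be a one-record protocol, and put $y_j=\prod_{l\ne j}\mu_l$. Relative to $\nu\circ U$, the laws of $(U,X^j)$ under $P$ and $Q$ have densities $1+(1-2\epsilon)x^jy_j$ and $1+(1-4\epsilon)x^jy_j$. The second density is at least $4\epsilon$, so their Hellinger divergence is at most $\epsilon\,\E_\nu y_j^2$. By \eqref{eq:cond}, $\Delta(U)\lesssim\epsilon\sum_j\E_\nu y_j^2$.

Let $\tau$ be the first $t$ with $\max_l|\mu_{l,t}|>1/2$, capped at $r$. Then $y_j^2\le4\sum_l\mu_{l,\tau}^2$. At each turn $t\le\tau$, the probability of $(z_{<t},x^{j_t})$ under $P$ is at least $3/4$ of its probability under $\nu$. Apply the variational formula from the proof of Lemma~\ref{lem:equiv} to each such turn, and then use \eqref{eq:pinsker}. This gives
\[
\ic_P(U)\ge\tfrac34\,I_\nu(Z_{\le\tau};W)\ge\tfrac38\sum_l\E_\nu\mu_{l,\tau}^2.
\]
Hence $\Delta(U)\lesssim\epsilon\,\ic_P(U)$. It follows that $N_\sigma(\kappa)=\infty$ unless $\kappa\gtrsim1/\epsilon$, which forces $C(B)\gtrsim B$.
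\end{proof}

\section{Discussion}

Under bounded dependence, parties who treat their records one at a time, compress their messages, and add up their evidence are within a constant factor of the best protocol, apart from the overhead for taking turns. This holds for any number of parties and for all small error probabilities.

Several questions remain open. Our proof gives $C(B)=e^{O(B^2)}$, while Proposition~\ref{prop:counter} forces only linear growth. We do not know whether the overhead $(r+m)L_0$ is needed when both errors are small, or whether the factor $\Gamma$ in Theorem~\ref{thm:indep} can be removed. Theorem~\ref{thm:indep} covers only constant errors. For unequal errors and unbounded likelihood ratios, we expect the skewed divergences of~\cite{PJL24} to replace the Hellinger divergence. Our tests let the parties read the board, so the case of a fusion center without feedback is not settled. Finally, a formula for all strongly dependent pairs would have to account for the group structure used in Proposition~\ref{prop:counter}.

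\end{document}
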